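# Logarithmic Convergence of Zeroth-Order Optimization with Learned Low-Rank Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case convergence rate of LOREN, a zeroth-order (ZO) optimizer that learns a perturbation covariance $I_m\otimes(\rho I_n+aa^\top)^{-1}$ from its own function evaluations. Its existing $O(1/\sqrt T)$ guarantee carries a factor $\rho+\max_t\|a_t\|^2$ that has not been estimated. We show that this factor can grow linearly in $T$, and that $T$ iterations are then worth about $\log T$ steps of gradient descent. For fixed smoothing and covariance learning rate, we prove that (i) under a nondegeneracy condition, the smallest squared gradient norm is $O(1/\log T)$ on smooth nonconvex objectives, up to the usual smoothing error, (ii) for $m\ge n\ge2$ this rate is attained on noiseless convex quadratics, and (iii) no polynomial rate holds for all fixed strongly convex quadratics. For stochastic objectives, the upper and lower bounds match as functions of both $T$ and the smoothing parameter, again up to the smoothing error.

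## 1 Introduction

ZO optimizers such as MeZO [13] fine-tune large models using forward passes alone. With isotropic perturbations and suitably small smoothing, they reduce the squared gradient norm of a smooth objective at the rate $O(1/\sqrt T)$ [6, 14]. To account for curvature at little memory cost, Seung, Lee and Ko [15] proposed LOREN. It attaches one vector $a\in\mathbb R^n$ to an $m\times n$ weight matrix, suppresses perturbations along $a$ in every row, and trains $a$ with the REINFORCE leave-one-out (RLOO) estimator [11].

The convergence theorem of [15] gives a bound of order
$$\frac{\rho+\max_t\|a_t\|^2}{\sqrt T}+\epsilon^2,\tag{1}$$
where $\epsilon$ is the smoothing parameter. The vector $a_t$ is produced by the algorithm, and nothing in its update keeps it bounded. This raises a question: *how fast does LOREN converge once the dynamics of its curvature vector are taken into account?*

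In this paper, we answer the question through three observations.

(i) The noise in the update of $a_t$ does not decay. As a result, $\|a_t\|^2$ grows like $\epsilon^2t$, and one direction in every row is nearly frozen. The bound (1) then fails to tend to zero whenever $\epsilon\ge T^{-1/4}$.

(ii) The frozen direction turns by a constant angle each time $t$ doubles. Each turn permits as much progress as one step of gradient descent.

(iii) All rows share the frozen direction, so every update is close to a matrix of rank less than $n$. A valley that points along a matrix of rank $n$ can be followed only by waiting for these turns.

Our contributions are the following.

- We prove an upper bound that makes no assumption on the size of the learned covariance (Theorem 4.2). It gives $O(1/\log T+\epsilon^2)$ in the regime where (1) is vacuous. The term $\epsilon^2$ is absent for quadratics.
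- We prove a matching lower bound on convex quadratics (Theorem 4.3). For fixed $\epsilon$, it holds without sampling noise and for every step size of order $T^{-\alpha}$, $0<\alpha<1$.
- We show that on one fixed quadratic, the exponent of any polynomial rate is at most a constant divided by the condition number (Theorem 4.4).

These results are consistent with (1), but they rule out reading it as an $O(1/\sqrt T+\epsilon^2)$ rate. For example, at $\epsilon=T^{-1/4}$ the worst-case rate is $\Theta(1/\log T)$.

## 2 Related Work

Our work connects covariance adaptation, low-rank search distributions, and descent in changing subspaces.

**Convergence with a Learned Covariance.** Natural evolution strategies [17] minimize the expected loss over a search distribution. It is known that this objective favors a degenerate covariance. MiNES [18] therefore adds a log-determinant term and projects onto a spectral interval. The analysis in [3] uses the same two devices to obtain convex rates for score-function estimators, including RLOO. Kimura and Akimoto [10] prove covariance collapse for an infinite-population method on quadratics. They prove convergence of its mean provided that the scaled covariance is well conditioned often enough. Glasmachers and Krause [7] prove convergence for a method that measures curvature explicitly. We analyze a finite-sample update with no regularizer or projection, in which the condition number of the covariance diverges.

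**Low-Rank Search Distributions.** Sun et al. [16] learn a rank-one correction to the covariance, whereas LOREN learns a correction to the precision and shares it across rows. Kaya and Hashemi [9] show that low-rank non-Gaussian perturbations can destabilize an optimum through higher-order terms. Our lower bounds use Gaussian perturbations and quadratic objectives, for which the preconditioned gradient estimate is unbiased.

**Descent in Changing Subspaces.** Stochastic subspace descent [12] draws a fresh subspace at every step. In LOREN, the active subspace is renewed only about $\log T$ times. We borrow three ideas. Norm growth caused by orthogonal updates is familiar from scale-invariant networks [2]. The dragging of a vector by slowly turning projections is known from repeated quantum measurements [1]. The use of a Moreau envelope as a Lyapunov function is due to Davis and Drusvyatskiy [5]. We restrict the envelope to the active subspace, so that the rotation of this subspace itself produces descent.

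## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. Expectation given the history before step $t$ is $\mathbb E_t$, and $\|\cdot\|_{L^p}$ is the corresponding conditional norm. Within a step we drop the index $t$, mark updated quantities with a prime, and write $\Delta Y=Y'-Y$. The letter $U$ denotes a standard Gaussian $m\times n$ matrix.

### 3.2 The LOREN Iteration

The objective is $f(X)=\mathbb E_\xi[\ell(X;\xi)]$ for $X\in\mathbb R^{m\times n}$. Let $S(a)=(\rho I_n+aa^\top)^{-1/2}$. Each step draws $\xi$ and independent matrices $U_1,\dots,U_K$, with $K\ge2$, and forms
$$W_k=U_kS(a),\qquad \ell_k=\ell(X+\epsilon W_k;\xi),\qquad w_k=\frac{\ell_k-\frac1K\sum_j\ell_j}{\epsilon(K-1)}.$$
The score with respect to $a$ is $mS^2a-W_k^\top W_ka$. Since $\sum_kw_k=0$, the updates with learning rates $\eta$ and $\nu$ are $X'=X+D$ and $a'=a+b$, where
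$$D=-\eta\sum_kw_kW_k,\qquad b=\nu\epsilon\sum_kw_kW_k^\top W_ka.\tag{2}$$
This is Algorithm 1 of [15], in the normalization of its convergence proof (Appendix D there). Its initialization is $a_0\sim\mathcal N(0,I_n)$.

Replacing $(a,\epsilon,\eta,\nu)$ by $(a/\sqrt\rho,\epsilon/\sqrt\rho,\eta/\rho,\nu/\rho)$ reduces to $\rho=1$. We assume $\rho=1$ and $0<\epsilon\le1$ throughout, and write
$$G=\nabla f(X),\quad \Phi=1+\|a\|^2,\quad h=\Phi^{-1/2},\quad v=a/\|a\|,\quad \Pi=vv^\top,\quad P=I-\Pi.$$
Thus $S=P+h\Pi$. If $a=0$, then $v$ is any unit vector.

### 3.3 Assumptions

**Assumption 3.1 (Smoothness).** Every $\ell(\cdot;\xi)$ has an $L$-Lipschitz gradient, $\inf f=0$, and $f(X_0)\le F_0$.

**Assumption 3.2 (Noise).** For all $X$, $\mathbb E\|\nabla\ell(X;\xi)-\nabla f(X)\|^4\le\sigma^4$.

**Assumption 3.3 (Nondegeneracy).** There is $\sigma_0>0$ such that for all $X$ and all unit vectors $v$,
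$$\mathbb E_\xi\operatorname{Var}_U\big[\ell(X+\epsilon U(I-vv^\top);\xi)\big]\ge\sigma_0^2\epsilon^2.$$

For example, suppose that $n\ge2$, that $\nabla\ell(X;\xi)$ has covariance at least $\varsigma^2I$, and that $\epsilon\le\varsigma/(L(mn+1))$. A first-order expansion then gives Assumption 3.3 with $\sigma_0=\varsigma/2$. Our assumptions are stronger than those of [15], so our hard instances also satisfy theirs.

We call $m,n,K,L,F_0,\sigma,\sigma_0,\nu$ and the step-size coefficient $\eta_0$ the *problem parameters*. The symbol $C_0$ denotes constants that depend only on them. In the proofs we stop when $\|G\|$ exceeds a level $M$, and the positive constants $c,C$ and $\Phi_*\ge2$ may also depend on $M$. Constants may change from line to line. They never depend on $T$, and they depend on $\epsilon$ only through $\sigma_0$ unless $\epsilon$ is declared fixed.

## 4 Methods

This section introduces the quantities used in the analysis and states the results. The proofs are in the appendix.

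### 4.1 Growth of the Curvature Vector

The vector $W_ka=h\|a\|\,U_kv$ remains of order one as $\|a\|\to\infty$. By (2), the component of $b$ orthogonal to $a$ therefore remains of order $\epsilon$. Appendix A shows that, once $\Phi$ is large, it increases by order $\epsilon^2$ per step on average, while $v$ turns through a squared angle of order $\epsilon^2h^2$.

There are thus two sources of progress along $v$: the preconditioned step, of size $\eta h^2$, and the rotation, of size $\epsilon^2h^2$. Neither can be exploited at a rate above $\eta$. This motivates the *effective step size* $\omega_t$ and the *effective time* $\Lambda$:
$$\lambda=\min\{\eta,\epsilon^2\},\qquad \omega_t=\frac{\eta}{1+\lambda t},\qquad \Lambda=\frac\eta\lambda\log(1+\lambda T).$$
They satisfy $\Lambda\le\sum_{t<T}\omega_t\le\Lambda+\eta$ and $\log(1+\eta T)\le\Lambda\le\eta T$.

### 4.2 Descent through a Rotating Subspace

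Set $\beta=0$ if $f$ is quadratic and $\beta=\epsilon$ otherwise. Define
$$J(X,a)=\mathbb E f(X+\beta US(a)),\qquad \Psi(X,a)=\min_{Q:\,Qv=0}\big\{J(X+Q,a)+2L\|Q\|^2\big\}.$$
In both cases, $\bar G:=\nabla_XJ(X,a)$ equals $\mathbb E\nabla f(X+\epsilon US)$. Moreover $|J-f|\le C_0\beta^2$ and $\|\bar G-G\|\le C_0\beta$.

**Proposition 4.1.** We have $\frac23J\le\Psi\le J$. For $\eta\le1/C_0$,
$$\mathbb E_t\Delta f\le-\tfrac\eta4\|GS\|^2+C_0\eta(\beta^2+\eta).\tag{3}$$
If also $\|G\|\le M$, then
$$\mathbb E_t\Delta J\le-\tfrac\eta2h^2\|\bar G\|^2+C\beta^2\epsilon^2h^2+C_0\eta^2.\tag{4}$$
If in addition $\Phi\ge\Phi_*\max\{1,\epsilon^2/\eta\}$, then
$$\mathbb E_t\Delta\Psi\le-\epsilon^2h^2\big(c\|G\|^2-C\beta^2\big)+C_0\eta^2.\tag{5}$$

The decrease in (5) involves the whole gradient and carries no factor of $\eta$.

### 4.3 A Full-Rank Valley

Let $m\ge n\ge2$, and fix $V\in\mathbb R^{m\times n}$ with $V^\top V=I_n$. Decompose $X=sV+Z$ with $\langle Z,V\rangle=0$. For $0<\mu\le L$ and $\varsigma\ge0$, define
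$$f_\mu(X)=\frac{\mu n}2s^2+\frac L2\|Z\|^2,\qquad \ell(X;\xi)=f_\mu(X)+\langle\xi,X\rangle,\qquad \xi\sim\mathcal N(0,\varsigma^2I).\tag{6}$$
We start from $X_0=s_0V$ with $s_0=\sqrt{2F_0/(n\mu)}$.

Assumptions 3.1–3.3 hold with $\sigma_0^2=\varsigma^2+\epsilon^2L^2/2$. Indeed, the subspace $\{Y:Yv=0\}$ has dimension at least two, so the Hessian restricted to it has $L$ as an eigenvalue. The linear and quadratic parts of $\ell(X+\epsilon UP;\xi)$ are uncorrelated, and contribute at least $\epsilon^2\varsigma^2$ and $\epsilon^4L^2/2$ to the expected variance.

We track the position along the valley by
$$q=(Vv)^\top Xv.$$
A step with $Dv=0$ leaves $q$ unchanged, and so does a rotation of $v$ when $Z=0$. Since $\|G\|\ge\mu\|X\|\ge\mu|q|$, a bound on the speed of $q$ gives a lower bound on the gradient.

### 4.4 Convergence Analysis

**Theorem 4.2 (Upper bound).** Let Assumptions 3.1–3.3 hold, and let $\eta=\eta_0/\sqrt T$. For every $p\in(0,1)$ there is $C$, depending only on $p$, $\mathbb E\|a_0\|^2$ and the problem parameters, such that for all $T$ and $\epsilon$, with probability at least $1-p$,
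$$\min_{t\le T}\|\nabla f(X_t)\|^2\le C\Big(\frac1\Lambda+\beta^2\Big).$$

**Theorem 4.3 (Lower bound).** Consider (6) in either of two settings:

(a) $\varsigma>0$, $\eta=\eta_0/\sqrt T$, and $\epsilon\in(0,1]$ may depend on $T$;

(b) $\varsigma\ge0$, $\epsilon$ is fixed, and $\eta=\eta_0T^{-\alpha}$ for a fixed $\alpha\in(0,1)$.

For every $p\in(0,1)$ there is $r_*$ with the following property. If $\|a_0\|\ge r_*$, there are $B,c>0$ such that for $\mu=1/(B\Lambda)$ and all large $T$, with probability at least $1-p$,
$$\min_{t\le T}\|\nabla f_\mu(X_t)\|^2\ge\frac c\Lambda\qquad\text{and}\qquad 1+\|a_T\|^2\asymp1+\epsilon^2T.$$

**Theorem 4.4 (A fixed objective).** Fix $\epsilon$ and $\varsigma\ge0$, and let $\eta=\eta_0/\sqrt T$. There is $r_*$ such that if $\|a_0\|\ge r_*$, there are $\mu_*,C>0$ for which every fixed $\mu\le\mu_*$ satisfies
$$\mathbb E\min_{t\le T}\|\nabla f_\mu(X_t)\|^2\ge T^{-C\mu}\qquad\text{for all large }T.$$

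In the last two theorems, the constants and the thresholds for $T$ are uniform over bounded sets of $a_0$. A Gaussian $a_0$ satisfies $r_*\le\|a_0\|\le2r_*$ with a positive probability that does not depend on $T$. Both lower bounds therefore hold in expectation under the initialization of [15], with different constants.

Table 1 compares the resulting rates with (1). They are tight for quadratics. They are also tight for general objectives whenever $\epsilon^2\log T=O(1)$, since then $\epsilon^2=O(1/\Lambda)$.

**Table 1.** Worst-case squared gradient norm for $\eta\asymp T^{-1/2}$ and $m\ge n\ge2$.

| Smoothing | Bound (1) on the instance (6) | Tight rate $1/\Lambda$ |
|---|---|---|
| $T^{-1/4}\le\epsilon\le1$ | does not tend to $0$ | $1/\log T$ |
| $\epsilon=T^{-\gamma}$, $\frac14<\gamma<\frac12$ | $T^{1/2-2\gamma}$ | $T^{1/2-2\gamma}/\log T$ |
| $\epsilon\le T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ |

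For fixed $\epsilon$, reaching $\|\nabla f\|\le\delta$ on quadratics with a sufficiently high fixed confidence thus takes $\exp(\Theta(\delta^{-2}))$ iterations in the worst case. Isotropic sampling takes $O(\delta^{-4})$.

**Restoring the Rate.** Inequality (3) holds however $a_t$ is updated. If $a_t$ is projected onto a ball of radius $R$, summing (3) gives
$$\frac1T\sum_{t<T}\mathbb E\|G_t\|^2\le C_0(1+R^2)(T^{-1/2}+\beta^2).$$
This is the argument of [15]. The lower bounds show that its conclusion requires some such control of $a_t$.

## 5 Conclusions

Learning a Kronecker rank-one covariance with an unconstrained score-function update slows the worst-case rate from $1/\sqrt T$ to $1/\log T$. The noise in the update freezes one direction, and the same noise rotates that direction fast enough for convergence to continue.

The results concern one weight matrix and the iteration without momentum. Their constants depend on the dimension and on $\nu$, so they make no prediction about the finite training runs reported in [15]. The lower bound for $m<n$ and the upper bound without Assumption 3.3 remain open.

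## References

[1] Y. Aharonov and M. Vardi. Meaning of an individual "Feynman path". *Phys. Rev. D*, 1980.

[2] S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.

[3] A stochastic optimization perspective on evolution strategies. arXiv:2612.39859.

[4] Y. S. Chow. A martingale inequality and the law of large numbers. *Proc. Amer. Math. Soc.*, 1960.

[5] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

[6] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

[7] T. Glasmachers and O. Krause. Convergence analysis of the Hessian estimation evolution strategy. arXiv:2009.02732.

[8] J. Hájek and A. Rényi. Generalization of an inequality of Kolmogorov. *Acta Math. Acad. Sci. Hungar.*, 1955.

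[9] E. C. Kaya and A. Hashemi. EGGROLL, unrolled: Understanding and improving low-rank evolution strategies at scale. arXiv:2609.10980.

[10] R. Kimura and Y. Akimoto. Beyond IGO-flow: Toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523.

[11] W. Kool, H. van Hoof, and M. Welling. Buy 4 REINFORCE samples, get a baseline for free! *ICLR Workshop*, 2019.

[12] D. Kozak, S. Becker, A. Doostan, and L. Tenorio. Stochastic subspace descent. arXiv:1904.01145.

[13] S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

[14] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.

[15] H. Seung, J. Lee, and H. Ko. Low-rank curvature for zeroth-order optimization in LLM fine-tuning. arXiv:2511.07971.

[16] Y. Sun, F. Gomez, T. Schaul, and J. Schmidhuber. A linear time natural evolution strategy for non-separable functions. arXiv:1106.1998.

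[17] D. Wierstra et al. Natural evolution strategies. *JMLR*, 2014.

[18] H. Ye and T. Zhang. Mirror natural evolution strategies. arXiv:1910.11490. See also H. Ye, arXiv:2308.00469.

# Appendix

## A Dynamics of the Curvature Vector

**Lemma A.1 (Moments).** At every state, $\mathbb E_tD=-\eta\bar GS^2$ and $\|D\|_{L^4}\le C_0\eta(1+\|GS\|)$. If $\|G\|\le M$, then

(i) $\|Dv\|_{L^4}\le C\eta h$ and $\|b\|_{L^4}+\|a^\top b\|_{L^4}\le C\epsilon$;

(ii) $\|\mathbb E_tb\|\le C\epsilon^2h$ and $|\mathbb E_ta^\top b|\le C\epsilon^2h^2$;

(iii) $\|\mathbb E_t[D\otimes b]\|\le C\eta\epsilon h$;

(iv) $\mathbb E_t\|Pb\|^2\ge c\epsilon^2$ whenever $\Phi\ge\Phi_*$.

*Proof.* Expanding $\ell$ around $X$ gives
$$|w_k|\le C_0\big(1+\|GS\|+\|\nabla\ell(X;\xi)-G\|\big)\sum_j(1+\|U_j\|^2).\tag{7}$$
With $u_k=U_kv$, we have $W_kv=hu_k$ and $\|W_ka\|\le\|u_k\|$. The $L^4$ bounds follow from (2).

Given $\xi$, the sums in (2) are multiples of unbiased sample covariances. Gaussian integration by parts, applied once for $D$ and twice for $b$, yields
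$$\mathbb E_tD=-\eta\bar GS^2,\qquad \mathbb E_tb=\nu\epsilon^2S^2HS^2a.$$
Here $H$ is the sum of the $m$ diagonal $n\times n$ blocks of $\mathbb E\nabla^2f(X+\epsilon US)$. The Hessian exists almost everywhere, and $\|H\|_{\rm op}\le mL$. Since $\|S^2a\|\le h$, this proves (ii).

Let $w_k^0$ be the weights obtained by replacing each $W_j$ with $W_j^0=U_jP$. Put
$$D^0=-\eta\sum_kw_k^0W_k^0,\qquad b^0=\nu\epsilon\sum_kw_k^0(W_k^0)^\top u_k.$$
We have $W_k-W_k^0=hu_kv^\top$ and $0\le1-h\|a\|\le h^2$. Smoothness gives
$$|w_k-w_k^0|\le Ch\sum_j\|u_j\|\big(\|\nabla\ell(X;\xi)\|+\|U_j\|\big).$$
Consequently $\|D-D^0\|_{L^2}\le C\eta h$ and $\|b-b^0\|_{L^2}\le C\epsilon h$.

The $u_k$ are independent standard Gaussian vectors, and are independent of $(\xi,W_1^0,\dots,W_K^0)$. Hence $\mathbb E_t[D^0\otimes b^0]=0$, which proves (iii). Also
$$\mathbb E_t\|b^0\|^2=\nu^2\epsilon^2\sum_k\mathbb E_t\big[(w_k^0)^2\|W_k^0\|^2\big].$$
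Assumption 3.3 gives $\sum_k\mathbb E_t(w_k^0)^2\ge\sigma_0^2/(K-1)$. The fourth moments of the $w_k^0$ are bounded. By Cauchy–Schwarz, the events $\{\|W_k^0\|\le c\}$ therefore carry at most half of this sum when $c$ is small. Thus $\mathbb E_t\|b^0\|^2\ge c\epsilon^2$. Since $Pb^0=b^0$, (iv) follows for small $h$. ∎

**Lemma A.2 (Rotation).** If $\|G\|\le M$, then $\|\mathbb E_t\Delta S\|+\mathbb E_t\|\Delta S\|^2\le C\epsilon^2h^2$. If also $\Phi\ge\Phi_*$, then
$$\|\mathbb E_t\Delta\Pi\|\le C\epsilon^2h^2,\qquad \|\Delta\Pi\|_{L^4}\le C\epsilon h,\qquad \|\mathbb E_t[D\otimes\Delta\Pi]\|\le C\eta\epsilon h^2.\tag{8}$$
In this case $\theta:=\mathbb E_t[1-(v^\top v')^2]\asymp\epsilon^2h^2$, and every matrix $Y$ determined before the step satisfies
$$\mathbb E_t\|Yv'\|^2\le(1-\theta)\|Yv\|^2+C\epsilon^2h^2\|Y\|\|YP\|,\qquad \mathbb E_t\|Y\Delta\Pi\|^2\le\theta\|Y\|^2.\tag{9}$$

*Proof.* The map $S$ is smooth and bounded, and its derivatives of order $j=1,2$ are $O(h^j)$. Therefore
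$$\|\Delta S\|\le Ch\|b\|,\qquad \|\Delta S-\mathrm dS(a)[b]\|\le Ch^2\|b\|^2.$$
This follows from Taylor's theorem when $\|a\|\le1$ or $\|b\|\le\|a\|/2$, and from boundedness otherwise. The same bounds hold for $\Pi$ when $\|a\|\ge1$. Lemma A.1 now gives the claim for $S$, the bounds (8), and the upper bound on $\theta$.

For the lower bound, use $1-(v^\top v')^2=\|Pb\|^2/\|a+b\|^2$. After enlarging $\Phi_*$,
$$\theta\ge\tfrac{h^2}4\,\mathbb E_t\big[\|Pb\|^2\mathbf 1\{\|b\|\le\|a\|\}\big]\ge\tfrac{h^2}4\big(c\epsilon^2-C\epsilon^4/\|a\|^2\big)\ge c\epsilon^2h^2.$$

Finally, $\mathbb E_t\|Yv'\|^2-\|Yv\|^2=\langle Y^\top Y,\mathbb E_t\Delta\Pi\rangle$. The part $\Pi Y^\top Y\Pi$ contributes exactly $-\theta\|Yv\|^2$, and the rest of $Y^\top Y$ has norm at most $2\|Y\|\|YP\|$. The second bound in (9) follows from $\|\Delta\Pi\|_{\rm op}^2=1-(v^\top v')^2$. ∎

**Lemma A.3 (Growth).** Let $\tau$ be a stopping time with $\Phi_\tau\ge2\Phi_*$, and consider
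$$\tfrac12\Phi_\tau+c\epsilon^2j\le\Phi_{\tau+j}\le2\Phi_\tau+C\epsilon^2j.\tag{10}$$
Say that (10) *fails at $j$* if $j$ is the first index violating it and $\|G_t\|\le M$ for $\tau\le t<\tau+j$. Given the history at $\tau$, the probability of failure at some $j\ge j_0$ is at most $C/(\Phi_\tau+\epsilon^2j_0)$.

Without the condition $\Phi_\tau\ge2\Phi_*$, the upper inequality with $\Phi_\tau$ replaced by any $A\ge\Phi_\tau$ fails with probability at most $C/A$.

*Proof.* We have $\Delta\Phi=2a^\top b+\|b\|^2$. For $\|G\|\le M$ and $\Phi_*$ large, Lemma A.1 gives
$$|\mathbb E_t\Delta\Phi|+\mathbb E_t(\Delta\Phi)^2\le C\epsilon^2,\qquad \mathbb E_t\Delta\Phi\ge2c\epsilon^2\ \text{ if }\Phi\ge\Phi_*.\tag{11}$$
Let $\mathcal M_j$ be the martingale part of $\Phi_{\tau+j}-\Phi_\tau$, stopped when $\|G\|>M$. Failure at $j$ forces $|\mathcal M_j|\ge z_j:=\Phi_\tau/2+c\epsilon^2j$.

For positive nondecreasing $z_j$, the Hájek–Rényi–Chow inequality [4, 8] states that
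$$\Pr(\exists j\ge j_0:|\mathcal M_j|\ge z_j)\le\frac{\mathbb E\mathcal M_{j_0}^2}{z_{j_0}^2}+\sum_{j>j_0}\frac{\mathbb E(\mathcal M_j-\mathcal M_{j-1})^2}{z_j^2}.$$
By (11), the right side is at most $C/z_{j_0}$. For the last claim, use $z_j=A+\epsilon^2j$. ∎

## B The Upper Bound

### B.1 Proof of Proposition 4.1

A nonnegative $L$-smooth function $g$ satisfies $\|\nabla g\|^2\le2Lg$. Hence
$$J\ge\Psi\ge J+\min_Q\big\{\langle\bar G,Q\rangle+\tfrac{3L}2\|Q\|^2\big\}=J-\frac{\|\bar G\|^2}{6L}\ge\tfrac23J.$$

By smoothness and Lemma A.1,
$$\mathbb E_t\Delta f\le-\eta\langle GS,\bar GS\rangle+C_0\eta^2(1+\|GS\|^2).$$
Together with $\|\bar G-G\|\le C_0\beta$, this gives (3).

Applying smoothness inside the expectation that defines $J$ gives, for all $Y,Y'$,
$$J(Y',a')\le J(Y,a)+\langle\nabla_XJ(Y,a),Y'-Y\rangle+\tfrac L2\|Y'-Y\|^2+\mathcal R,\tag{12}$$
where
$$\mathcal R=\big\langle\beta\,\mathbb E_U[U^\top\nabla f(Y+\beta US)],\Delta S\big\rangle+\tfrac12Lm\beta^2\|\Delta S\|^2.$$
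Since $\mathbb EU=0$, the matrix paired with $\Delta S$ has norm at most $C_0\beta^2$. If $Y$ is determined before the step, Lemma A.2 gives $\mathbb E_t\mathcal R\le C\beta^2\epsilon^2h^2$. Taking $Y=X$ and $Y'=X'$, and using $\|\bar GS\|\ge h\|\bar G\|$, proves (4).

For (5), let $Q$ be the unique minimizer in the definition of $\Psi$, and put $\hat G=\nabla_XJ(X+Q,a)$. Optimality gives $Q=-\hat GP/(4L)$. Thus $\|\hat G-\bar G\|\le\|\hat GP\|/4$.

Bound $\Psi'$ using the feasible point $\tilde Q=-\hat GP'/(4L)$. We have $\tilde Q-Q=\hat G\Delta\Pi/(4L)$ and
$$\langle\hat G,\tilde Q\rangle+2L\|\tilde Q\|^2=-\frac{\|\hat G\|^2-\|\hat Gv'\|^2}{8L}.$$
The same identity holds for $Q$ and $v$. Applying (12) with $Y=X+Q$ and $Y'=X'+\tilde Q$ gives
$$\Delta\Psi\le\langle\hat G,D\rangle+L\|D\|^2+\frac{\|\hat Gv'\|^2-\|\hat Gv\|^2}{8L}+\frac{\|\hat G\Delta\Pi\|^2}{16L}+\mathcal R.$$

Since $\|\hat GP\|\le\|\hat GS\|$, the first term has expectation at most $-\frac34\eta\|\hat GS\|^2$. For small $\eta$, the second has expectation at most $\frac14\eta\|\hat GS\|^2+C_0\eta^2$. By (9) and Young's inequality, the next two have total expectation at most
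$$-\frac{\theta}{16L}\|\hat G\|^2+C\epsilon^2h^2\|\hat G\|\|\hat GP\|\le-c\epsilon^2h^2\|\hat G\|^2+C\epsilon^2h^2\|\hat GP\|^2.$$
We have $\epsilon^2h^2\le\eta/\Phi_*$. After a final enlargement of $\Phi_*$, the last term is absorbed by $-\frac\eta2\|\hat GS\|^2$. The bound $\|G\|\le\frac54\|\hat G\|+C_0\beta$ completes the proof. ∎

### B.2 Proof of Theorem 4.2

We choose large constants $M$, $A$, $B$, in this order, and put $\delta^2=B(\Lambda^{-1}+\beta^2)$. In this proof, $c$ and $C$ do not depend on $A$ or $B$.

If $\delta$ exceeds a fixed positive constant, the theorem follows from $\|G_0\|^2\le2LF_0$. We may therefore assume that $\delta$ is small. Since $\Lambda\le\eta_0\sqrt T$, this makes $T$ large and $\eta$ small. At a cost of $\mathbb E\Phi_0/A$ in probability, we also condition on a value of $a_0$ with $\Phi_0\le A$.

Let $\tau$ be the first time at which $\|G_t\|\le\delta$, or $\|G_t\|>M$, or $t=T$. It suffices to show that $\|G_\tau\|>M$ and $\tau=T$ both have small probability.

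**Case 1: $\epsilon^2\le\eta$.** For $t<\tau$ and large $B$, inequality (4) gives $\mathbb E_t\Delta J\le-c\delta^2\eta h_t^2+C_0\eta^2$. Summing,
$$\mathbb EJ_\tau+c\delta^2\,\mathbb E\sum_{t<\tau}\eta h_t^2\le C_0.$$
Since $\|G\|^2\le C_0(1+J)$, we obtain $\Pr(\|G_\tau\|>M)\le C_0/M^2$.

By Lemma A.3, except with probability $C/A$ we have $\Phi_t\le2A+C\epsilon^2t$ for all $t\le\tau$. On this event, $\tau=T$ implies $\sum_{t<\tau}\eta h_t^2\ge c\Lambda/A$. Markov's inequality gives $\Pr(\tau=T)\le C/A+CA/B$.

**Case 2: $\epsilon^2>\eta$.** Now $\Lambda\asymp\log T$. Put $\Phi^\dagger=A\epsilon^2/\eta$, with $A\ge2\Phi_*$. Let $\tau_1$ be the minimum of $\tau$ and the first time that $\Phi_t\ge\Phi^\dagger$. Let $N_*$ count the times $t<\tau_1$ with $\Phi_t<\Phi_*$.

We first show that $\tau_1$ is short. By (11),
$$c\epsilon^2\mathbb E\tau_1-C\epsilon^2\mathbb EN_*\le\mathbb E\Phi_{\tau_1}\le\Phi^\dagger+\mathbb E\max_{t<\tau_1}|\Delta\Phi_t|\le\Phi^\dagger+\sqrt{C\epsilon^2\mathbb E\tau_1}.$$
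Young's inequality gives $\mathbb E\tau_1\le C(A/\eta+\mathbb EN_*)$.

At each time counted by $N_*$, we have $\|GS\|^2\ge\delta^2/\Phi_*$. Summing (3) therefore gives
$$\mathbb Ef(X_{\tau_1})+c\eta\delta^2\mathbb EN_*\le C_0+C_0\eta\beta^2\mathbb E\tau_1\le C_0+\frac{C\delta^2}B(A+\eta\mathbb EN_*).$$
For large $B$, it follows that $\mathbb Ef(X_{\tau_1})\le C_0$ and $\mathbb EN_*\le C/(\eta\delta^2)$. Hence $\mathbb E\tau_1\le CA\sqrt T\log T$. By (11), also $\mathbb E\Phi_{\tau_1}\le CA\epsilon^2\sqrt T\log T$. With probability tending to one as $T\to\infty$,
$$\tau_1\le T/2\qquad\text{and}\qquad\Phi_{\tau_1}\le\epsilon^2T^{3/4}.\tag{13}$$

Let $\tau_2$ be the minimum of $\tau$ and the first $t\ge\tau_1$ with $\Phi_t<\Phi^\dagger/2$. Inequality (5) applies for $\tau_1\le t<\tau_2$, and $\mathbb E\Psi_{\tau_1}\le C_0$. Thus
$$\mathbb E\Psi_{\tau_2}+c\delta^2\,\mathbb E\sum_{\tau_1\le t<\tau_2}\epsilon^2h_t^2\le C_0.\tag{14}$$

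On $\{\tau_1<\tau\}$, apply Lemma A.3 at time $\tau_1$. Except with probability $C/A$, the bounds (10) hold until $\tau$, and so $\tau_2=\tau$. Since $\|G\|^2\le C_0(1+\Psi)$, we get
$$\Pr(\|G_\tau\|>M)\le C_0/M^2+C/A.$$

If (10) and (13) hold and $\tau=T$, the sum in (14) is at least
$$\sum_{0\le j<T/2}\frac1{2T^{3/4}+Cj}\ge c\log T\ge c\Lambda.$$
Hence $\Pr(\tau=T)\le C/A+C/B+o(1)$.

In both cases, choosing $M$, $A$ and $B$ successively makes the total failure probability less than $p$. ∎

## C The Lower Bounds

We work with the instance (6), with $\mu\le L/(4n)$ and $\Phi_0\ge2\Phi_*$. The constants introduced in this section may depend on an upper bound for $\Phi_0$, but not on $\mu$. The constant in Lemma A.3 does not depend on $\Phi_0$.

Let $\tau_b$ be the first time at which $\|G_t\|>M$ or the bounds (10), started at time zero, are violated. Put $t_0=\lceil1/\eta\rceil$, which is less than $T$ for large $T$. Considering $\epsilon^2\le\eta$ and $\epsilon^2>\eta$ separately shows that
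$$(\eta+\epsilon^2)h_t^2\asymp\omega_t\qquad\text{for }t_0\le t<\tau_b.\tag{15}$$

Before $t_0\wedge\tau_b$, the martingale part of $X_t-X_0$ has second moment at most $C\eta$. The drift in each step is at most $\eta(\sqrt{2\mu F_0}+L\|X_t-X_0\|)$. The inequalities of Gronwall and Doob give
$$\mathbb E\max_{t\le t_0\wedge\tau_b}\|X_t-X_0\|^2\le C(\mu+\eta).\tag{16}$$
Both $\|Z_t\|$ and $|q_t-s_0|$ are at most $\|X_t-X_0\|$.

### C.1 Motion along and across the Valley

Let $e=Xv-qVv$, the component of $Xv$ orthogonal to the unit vector $Vv$. Then $Zv=e+(q-s)Vv$. Since $\langle Z,V\rangle=0$, we have $q-s=-\langle VP,ZP\rangle$. As $\|VP\|^2=n-1$,
$$|q-s|\le\sqrt{n-1}\,\|ZP\|,\qquad \|e\|^2\le\|Z\|^2\le\|e\|^2+n\|ZP\|^2.\tag{17}$$
Also $G=\mu sV+LZ$, so $\|G\|\le C_0(\|Z\|+\mu|q|)$.

**Lemma C.1.** For $t<\tau_b$,
$$\mathbb E_t\Delta\|Z\|^2\le-\eta L\|ZP\|^2+C\eta(\mu^2q^2+\eta).\tag{18}$$
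For a sufficiently large constant $\kappa$, put $N_t=\|e_t\|^2+\kappa(\omega_t/\eta)\|Z_t\|^2$. Then $N_t\le C\|Z_t\|^2$, and for $t_0\le t<\tau_b$,
$$\mathbb E_t\Delta N\le\omega_t\big(-c\|Z\|^2+C\mu^2q^2+C\eta\big),\tag{19}$$
$$|\mathbb E_t\Delta q|\le C\omega_t\big(\|Z\|+\mu|q|+\sqrt\eta\big),\qquad \mathbb E_t(\Delta q)^2\le C\omega_t\big(\|Z\|^2+\eta\big).\tag{20}$$

*Proof.* Lemma A.1 gives
$$\mathbb E_t\Delta\|Z\|^2\le-2\eta L\|ZS\|^2+2\eta\mu\sqrt n\,|s|\,\|ZS\|+C\eta^2.$$
Substituting $|s|\le|q|+\sqrt n\|ZS\|$ and using Young's inequality proves (18).

Let $R=X-qV$. Then $Rv=e$, and (17) gives $\|R\|\le C\|Z\|$ and $\|RP\|\le C\|ZP\|$. Since $\|e'\|$ is the distance from $X'v'$ to the line spanned by $Vv'$,
$$\|e'\|^2\le\|(R+D)v'\|^2=\|Rv'\|^2+2\langle e,Dv\rangle+2\langle R^\top D,\Delta\Pi\rangle+\|Dv'\|^2.$$
We bound the expectations of the four terms.

(i) By (9), the first is at most $(1-\theta)\|e\|^2+C\epsilon^2h^2\|Z\|\|ZP\|$.

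(ii) The second equals $-2\eta h^2\langle e,Gv\rangle=-2L\eta h^2\|e\|^2$, because $e\perp Vv$.

(iii) By (8), the third is at most $C\eta\epsilon h^2\|Z\|$.

(iv) The fourth is at most $C\eta^2h^2$, because $\|Dv'\|\le\|Dv\|+\|D\|\|\Delta\Pi\|$.

Now use (15), the inequality $\eta\epsilon\le\sqrt\eta(\eta+\epsilon^2)$, and then (17) with Young's inequality:
$$\begin{aligned}\mathbb E_t\Delta\|e\|^2&\le\omega_t\big(-c\|e\|^2+C\|Z\|(\|ZP\|+\sqrt\eta)+C\eta\big)\\&\le\omega_t\big(-c\|Z\|^2+C\|ZP\|^2+C\eta\big).\end{aligned}$$
Adding $\kappa\omega_t/\eta$ times (18) cancels the term in $\|ZP\|^2$. Since $\omega_{t+1}\le\omega_t\le\eta$, we obtain (19) and the bound on $N_t$.

Finally, $q=\langle V^\top X,\Pi\rangle$, $V^\top X=sI+V^\top Z$, and $\operatorname{tr}\Delta\Pi=0$. Therefore
$$\Delta q=\langle Vv,Dv\rangle+\langle V^\top(Z+D),\Delta\Pi\rangle.$$
The large coordinate $s$ has dropped out of the rotation term. By Lemmas A.1 and A.2,
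$$|\mathbb E_t\Delta q|\le Ch^2(\eta\|G\|+\epsilon^2\|Z\|+\eta\epsilon),\qquad \mathbb E_t(\Delta q)^2\le Ch^2(\eta^2+\epsilon^2\|Z\|^2).$$
With (15), these give (20). ∎

### C.2 Proof of Theorem 4.3

We choose $M$, then $r_*$, then $B$, and finally take $T$ large. In both settings $\Lambda\to\infty$, so $\mu\to0$. By Lemma A.3, we can choose $r_*$ so that (10) fails with probability at most $p/4$.

Let $\tau$ be the minimum of $T$, $\tau_b$, and the first time that $|q_t-s_0|>s_0/2$. Put $\chi=\Lambda(\mu+\eta)$. In setting (a) we have $\chi\le1+\eta_0^2$. In setting (b) we have $\eta\Lambda\to0$, so $\chi\le2/B$ for large $T$.

**The iterate does not travel far.** For $t<\tau$ we have $\mu^2q_t^2\le C\mu$. Summing (19) and using (16) gives
$$\mathbb E\sum_{t_0\le t<\tau}\omega_t\|Z_t\|^2\le C\chi.$$
By (20) and Cauchy–Schwarz,
$$\mathbb E\Big(\sum_{t_0\le t<\tau}|\mathbb E_t\Delta q|\Big)^2\le C\Lambda\chi.$$
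By (20) and Doob's inequality, the maximum of the martingale part of $q$ on this interval has second moment at most $C\chi$. Together with (16),
$$\mathbb E\max_{t\le\tau}|q_t-s_0|^2\le C\Lambda\chi.$$
Since $s_0^2=2F_0B\Lambda/n$, we obtain $\Pr(|q_\tau-s_0|>s_0/2)\le C\chi/B\le p/4$ for large $B$.

**The gradient stays bounded in setting (a).** Summing (3) with $\beta=0$ gives $\mathbb Ef_\mu(X_\tau)\le C_0$. Hence $\Pr(\|G_\tau\|>M)\le C_0/M^2\le p/4$ for large $M$.

**The gradient stays bounded in setting (b).** By (19), the process
$$N_t+C(\mu+\eta)\sum_{t\le j<T}\omega_j$$
is a nonnegative supermartingale between $t_0$ and $\tau$. Its maximal inequality and (16) give $\Pr(\max_{t\le\tau}\|e_t\|>1)\le C\chi$.

Let $\tilde\tau$ be the minimum of $\tau$ and the first time that $\|e_t\|>1$. Put $y_t=(\|Z_t\|^2-2)_+$. If $t<\tilde\tau$ and $y_t>0$, then $\|ZP\|^2\ge1/n$ by (17). For large $T$, (18) then gives $\mathbb E_t\Delta\|Z\|^2\le-c\eta$.

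Fix an integer $k>\max\{2,1/\alpha\}$. Since $\xi$ is Gaussian, (7) shows that $\Delta\|Z\|^2$ is $O(\eta)$ in $L^k$ before $\tilde\tau$. Taylor's theorem and Young's inequality yield
$$\mathbb E_t\Delta(y^k)\le-c\eta y^{k-1}+C\eta^2y^{k-2}+C\eta^k\le C\eta^k.$$
As $y_0=0$, we obtain $\Pr(y_{\tilde\tau}>1)\le CT\eta^k\to0$.

Thus $\|Z_\tau\|^2\le3$ except with probability $C\chi+o(1)\le p/4$. If also $|q_\tau-s_0|\le s_0/2$, then $\|G_\tau\|\le C_0$. We choose $M$ larger than this constant.

**Conclusion.** In either setting, with probability at least $1-p$, no stopping condition other than $t=T$ is met. On this event, (10) holds at time $T$, and for every $t\le T$,
$$\|G_t\|^2\ge\frac{\mu^2s_0^2}4=\frac{F_0}{2nB\Lambda}.\qquad∎$$

### C.3 Proof of Theorem 4.4

**Late stopping is unlikely.** By (3), the accumulated drift of $f_\mu(X_t)$ is at most $C_0\eta_0^2$, and $\mathbb E\sum_{t<T}\eta\|G_tS_t\|^2\le C_0$. Choose $M^2=2L(F_0+C_0\eta_0^2+1)$. For $\|G_t\|$ to exceed $M$, the martingale part of $f_\mu(X_t)$ must exceed one.

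Since $\langle G,D\rangle=-\eta\sum_kw_k\langle GS,U_k\rangle$, we have
$$\mathbb E_t(\Delta f_\mu)^2\le C\eta^2\|GS\|^2+C\eta^4\qquad\text{while }\|G\|\le M.$$
The stopped martingale thus has total variance at most $C\eta$. Doob's inequality gives $\Pr(\max_{t\le T}\|G_t\|>M)\le C\eta$. Apply Lemma A.3 with $j_0=0$ and with $j_0=t_0$, recalling that $\epsilon$ is fixed. For large $r_*$ and $T$,
$$\Pr(\tau_b\le t_0)\le\tfrac14,\qquad \Pr(t_0<\tau_b\le T)\le C\eta.\tag{21}$$

**A submartingale.** Put $\mathcal H_t=\mu q_t^2-N_t$. We have $\mathbb E_t\Delta(q^2)\ge2q\,\mathbb E_t\Delta q$. By (19), (20) and Young's inequality, there is a constant $C_1$ such that for $t_0\le t<\tau_b$,
$$\mathbb E_t\Delta\mathcal H\ge\omega_t\big(c\|Z\|^2-C_1\mu^2q^2-C_1\eta\big)\ge-C_1\omega_t(\mu\mathcal H+\eta).$$
The second inequality holds for small $\mu$, because $\mu^2q^2=\mu\mathcal H+\mu N$ and $N\le C\|Z\|^2$.

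Define $\pi_t=\prod_{t_0\le j<t}(1-C_1\mu\omega_j)$. Then $(\mathcal H_t+\eta/\mu)/\pi_t$ is a submartingale between $t_0$ and $\tau_b$, and $\pi_T\ge T^{-C\mu}$.

For $\eta\le\mu$ and a large constant $C_2$, (16) and (21) show that the event
$$\mathcal E=\Big\{\tau_b>t_0,\ \max_{t\le t_0}\|X_t-X_0\|^2\le C_2\mu\Big\}$$
has probability at least $1/2$. Put $c_1=F_0/(4n)$. For small $\mu$, on $\mathcal E$ we have $\mu q_t^2\ge2c_1$ for all $t\le t_0$, and $\mathcal H_{t_0}\ge c_1$.

**Optional stopping.** Let $x=c_1\pi_T/8$. For small $\mu$ and large $T$ we have $\eta/\mu\le x$. Let $\tau$ be the minimum of $T$, $\tau_b$, and the first $t\ge t_0$ with $\mathcal H_t\le x$. Then
$$\frac{c_1}2\le\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{\mathcal H_\tau+\eta/\mu}{\pi_\tau}\Big]\le\frac{c_1}4+\frac1{\pi_T}\mathbb E\big[\mathcal H_\tau\mathbf 1_{\mathcal E\cap\{\mathcal H_\tau>x\}}\big].$$

We have $\mathcal H_\tau\le\|G_\tau\|^2/\mu$ and $\|G_\tau\|\le M+L\max_{t<\tau}\|D_t\|$. Hence $\mathbb E\|G_\tau\|^4\le C+CT\eta^4\le C$, and Cauchy–Schwarz gives
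$$\Pr(\mathcal E\cap\{\mathcal H_\tau>x\})\ge c\mu^2\pi_T^2.$$

For $\mu\le\mu_*$ and large $T$, this is at least twice the bound $C\eta$ in (21). So with probability at least $c\mu^2\pi_T^2/2$, the event $\mathcal E$ occurs, $\tau=T$, and $\mathcal H_t>x$ for all $t_0\le t\le T$. On that event, $\|G_t\|^2\ge\mu^2q_t^2\ge\mu x$ for every $t\le T$. We conclude that
$$\mathbb E\min_{t\le T}\|G_t\|^2\ge c\mu^3\pi_T^3\ge T^{-C\mu}$$
for all large $T$. ∎
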